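# One hidden layer suffices to generate any Markov chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Data produced by a long sequence of random steps seems to call for a deep generator. We show that it does not, provided each step passes on a limited amount of information. Take any Markov chain with $W$ states and $T$ steps, with arbitrary time-varying transitions. A single Barron function with constant $\mathrm{poly}(W,T,1/\varepsilon)$ maps gaussian noise to within Wasserstein distance $\varepsilon$ of the law of the whole trajectory. So does a network of polynomial size with one hidden layer.

This covers hidden Markov models and arbitrarily long compositions of random 1-Lipschitz maps in fixed dimension. It also covers the input-output distributions of standard functions that one hidden layer needs exponential size to compute.

The key step is a theorem on local sampling. Every such chain can be sampled so that each state is determined by adaptively reading $O(\log(WT/\varepsilon))$ shared random bits.

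## 1 Introduction

A generative network turns simple noise into samples from a complicated distribution. Lee, Ge, Ma, Risteski and Arora [LGMRA17] proposed an explanation for why deep networks do this well. If nature makes the data by composing $l$ Lipschitz Barron functions, then a network with $l$ hidden layers can imitate it. They also showed that a composition of two Barron functions can have an exponentially large Barron constant. They asked which natural transformations are short compositions of Barron functions, and whether their separation carries over to distributions.

A generator has more freedom than a network that computes a function. It must get the law of the data right, but it need not use the noise the way nature does. This paper asks how far that freedom goes for the most common kind of long composition: does a sequential process need a deep generator?

### 1.1 Our work

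We show that one hidden layer of polynomial size generates any Markov chain with polynomially many states and steps, to inverse-polynomial error (Theorem 3.1). We assume no mixing, stationarity or algebraic structure. The error is measured on the joint law of all the states.

It follows that $l$ random 1-Lipschitz maps on a state of fixed dimension can be replaced by one Barron function (Corollary 3.3). The separating example of [LGMRA17] also becomes easy once the task is to generate its input-output pairs.

The proof goes through a statement about random bits. Each state of the chain can be produced by a decision tree of logarithmic depth, with all trees reading the same bits (Theorem 3.2). Such a tree is close to a Barron function of gaussian inputs (Lemma 2.2).

To build the trees, we coarsen the chain repeatedly and then undo the coarsening near the time of interest. Deleting time steps is not enough, because each deleted state can cost $\log W$ bits to restore. We show that a stretch of the chain either loses information or factors *exactly* through a smaller set of new states, apart from a rare event (Lemma 4.1). A schedule that adapts to the trajectory makes the costs of all the rounds add up to $O(\log(WT/\varepsilon))$.

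### 1.2 Related work

Barron [Bar93] gave the Fourier criterion for approximation with one hidden layer. Exponential separations between one and two hidden layers for functions appear in [ES16, Dan17]. For sequential problems, Liu et al. [LAGKZ23] show that logarithmic depth suffices to simulate an automaton on a given input. They also show that constant depth for all automata would imply $\mathsf{TC}^0=\mathsf{NC}^1$.

Sampling can be easier than computing. The classical examples are parity and group products [Bab87, Kil88], and Viola [Vio12] began a systematic study. Decision trees of logarithmic depth were known for special chains, such as the uniform distribution on a Hamming slice [Vio12, Czu15, FLRS23]. Lower bounds for prefix sums appear in [Vio23], and samplers with bounded memory are studied in [CGZ22].

For a general chain, the best published bound we know comes from sampling the midpoint and recursing on both halves, as in [DE26]. With $n=\max(W,T,1/\varepsilon)$, this gives trees of depth $O(\log^2 n)$ and a hidden layer of size $n^{O(\log n)}$. Parallel sampling has also been studied for diffusion language models [JHC25]. The paper [Rev26] treats a fixed finite chain, with constants that depend on the chain.

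We borrow several ideas. Our new states are regeneration points in the sense of Nummelin [Num78]. Finding few of them is a problem of exact common information [Wyn75, KLE14]. Lemma A.1 uses dependent random choice, as in the proof of the Balog–Szemerédi–Gowers theorem in [SSV05]. The random deletions resemble parallel contraction [MR85], and keeping a bounded neighborhood at each scale follows Vidal's causal cones [Vid08].

**Organization of the paper.** Section 2 relates decision trees to Barron functions. Section 3 states the main theorem and reduces it to local sampling, which Section 4 proves. Two lemmas are proved in the appendices.

### 1.3 Notation and Definitions

Logarithms are in base 2. A network with one hidden layer is a map $z\mapsto A_2\,\mathrm{ReLU}(A_1z+b_1)+b_2$. The Wasserstein distance $W_2(\mu,\nu)$ is the infimum of $(\mathbb E\|X-Y\|^2)^{1/2}$ over couplings of $X\sim\mu$ and $Y\sim\nu$. For a nonnegative function $m$ on a finite set, $|m|$ is the sum of its values.

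A Markov chain $X=(X_1,\dots,X_T)$ on $[W]$ may use a different transition matrix at each step. Its one-hot encoding is $\mathbf e(X)\in\{0,1\}^{WT}$. A hidden Markov model is covered by including the emitted symbol in the state.

A **decision forest of depth $q$** is a tuple of decision trees that query a common supply of independent fair bits. Each tree makes at most $q$ queries.

## 2 Barron functions and decision trees

**Definition 2.1** ([Bar93, LGMRA17]). A function is **$C$-Barron** on a bounded set $B$ if it agrees on $B$ with some $g(z)=\int \hat g(\omega)e^{i\langle\omega,z\rangle}d\omega$ such that
$$\int \sup_{z\in B}|\langle\omega,z\rangle|\,|\hat g(\omega)|\,d\omega\le C.$$
For vector-valued functions we require this of each coordinate.

If $z$ is a standard gaussian vector, the signs $\beta_i(z)=\operatorname{sign}(\sin z_i)$ are independent fair bits.

**Lemma 2.2.** *Let $h$ be a decision tree of depth $q\ge1$ with values in $\{0,1\}$, and let $0<\delta<1$. There is a real trigonometric polynomial $g$ with $\mathbb E\,(g(z)-h(\beta(z)))^2\le\delta^2$. Its number of terms, its coefficients and its frequencies are all bounded by $(2^q/\delta)^{O(1)}$.*

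The exponent of $1/\delta$ does not grow with $q$, so logarithmic depth gives polynomial size. The proof is in Appendix B.

## 3 Generating with one hidden layer

### 3.1 Main theorem

**Theorem 3.1 (Main theorem).** *Let $X$ be a Markov chain on $[W]$ with $T$ steps. Let $0<\varepsilon\le1/2$ and $n=\max(W,T,1/\varepsilon)$. There are $N=n^{O(1)}$ and a map $G:\mathbb R^N\to\mathbb R^{WT}$ such that, for $z\sim\mathcal N(0,I_N)$,*
$$W_2\big(G(z),\,\mathbf e(X)\big)\le\varepsilon .$$
*Rounding the coordinates of $G(z)$ gives a distribution within total variation distance $\varepsilon$ of $\mathbf e(X)$. The map $G$ can be taken to be either of the following:*

1. *a function that is $\varrho\, n^{O(1)}$-Barron on the centered ball of radius $\varrho$, for every $\varrho$;*
2. *a network with one hidden layer, whose size and weights are $n^{O(1)}$.*

It rests on the following theorem.

**Theorem 3.2 (Local sampling).** *With the same notation, there is a decision forest of depth $O(\log n)$, with one tree for each $X_t$, whose output is within total variation distance $\varepsilon$ of $X$.*

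A tree of depth $q$ has at most $2^q$ outputs, so a uniform $X_1$ already needs depth $\log W-1$. The depth is therefore optimal up to a constant factor when $T$ and $1/\varepsilon$ are polynomial in $W$.

### 3.2 Collapsing long compositions

**Corollary 3.3.** *Let $\xi_1,\dots,\xi_l$ be independent random variables of any dimension. Fix $x_0\in[0,1]^d$ and let $x_i=f_i(x_{i-1},\xi_i)\in[0,1]^d$, where each $f_i$ is measurable and 1-Lipschitz in its first argument. For $0<\varepsilon\le 1/2$, a network with one hidden layer and $(ld/\varepsilon)^{O(d)}$ nodes generates $(x_1,\dots,x_l)$ from gaussian noise to within $\varepsilon$ in $W_2$.*

*Proof.* After each step, round to a grid of spacing at most $\delta=\varepsilon/(2l^{3/2}\sqrt d)$. This gives a Markov chain with $O(1/\delta)^d$ states. Its $i$th state is within $i\delta\sqrt d$ of $x_i$, so its trajectory is within $\varepsilon/2$ of the true one. A grid point is a linear function of its one-hot encoding, with operator norm at most $\sqrt{Wd}$. Apply Theorem 3.1 with error $\varepsilon/(2\sqrt{Wd})$. ∎

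The same argument applies to a function $F(u)=h(\sum_i g_i(u_i))$ of independent scalars, when the ranges and Lipschitz constants are polynomially bounded. The state consists of the rounded $u_i$ and the rounded partial sum. So one hidden layer of polynomial size generates $(u,F(u))$. The radial function that [LGMRA17] proves to have exponential Barron constant is of this form.

### 3.3 Proof of main theorem

Apply Theorem 3.2 with error $\varepsilon^2/(8T)$. Two one-hot encodings are at squared distance at most $2T$. The encoded output of the forest is therefore within $\varepsilon/2$ of $\mathbf e(X)$ in $W_2$.

The forest mentions only $N=n^{O(1)}$ bits. Feed it the bits $\beta(z)$, and apply Lemma 2.2 to each of the $WT$ output coordinates. We obtain a trigonometric polynomial map $G_0$, with all parameters $n^{O(1)}$, that is within $\varepsilon/8$ of the forest in $L^2$.

For (1), multiply $G_0$ by $e^{-\|z\|^2/2\sigma^2}$. For a large enough $\sigma=n^{O(1)}$, this moves it by at most $\varepsilon/8$ in $L^2$. Each term $e^{i\langle\omega,z\rangle}$ becomes a function whose Fourier transform is the density of $\mathcal N(\omega,\sigma^{-2}I)$. Its Barron constant is at most $\varrho(\|\omega\|+\sqrt N/\sigma)$.

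For (2), each term of $G_0$ is a cosine of one gaussian variable. Replace it by a piecewise linear interpolant that is constant outside a long interval. With $n^{O(1)}$ pieces, this also moves $G_0$ by at most $\varepsilon/8$.

In both cases $G$ is within $\varepsilon/4$ of the forest in $L^2$. By Markov's inequality, rounding $G$ recovers the forest's output except with probability $\varepsilon^2/4$. ∎

## 4 Local sampling of Markov chains

This section proves Theorem 3.2. We construct $R=O(\log n)$ successively coarser random paths, the last of which is trivial with high probability. Five consecutive edges of each path suffice to generate five consecutive edges of the previous one. We then show that doing so for all $R$ paths takes $O(R)$ bits.

### 4.1 A splitting lemma

Consider a finite measure on paths through seven finite layers,
$$\nu(z_0,\dots,z_6)=\nu_0(z_0)\prod_{j=0}^5P_j(z_{j+1}\mid z_j),$$
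where the $P_j$ are stochastic. Write $\nu_{ij}$ for its marginal on layers $i$ and $j$.

**Lemma 4.1 (Splitting).** *There is an absolute constant $C_0\ge1$ with the following property. Let $m$ be a positive function whose sum on each layer is at most $B$. Suppose that $\nu_{j,j+1}(u,v)\le2^{-Y}m(u)m(v)$ for all $j,u,v$. Then for every $s\ge1$ there is a decomposition into nonnegative terms*
$$\nu_{06}=\sum_U h_U+\nu^{\rm mix}+\nu^{\rm rare}$$
*such that:*

1. *there are finitely many $h_U$, each of rank one, and $\sum_U\sqrt{|h_U|}\le C_0B\,2^{(C_0s-Y)/2}$;*
2. *$\nu^{\rm mix}(u,v)\le2^{-Y-s}a(u)b(v)$ for some $a,b\ge 0$ with $|a|,|b|\le C_0B$;*
3. *$\sum_{u,v}\nu^{\rm rare}(u,v)\,m(u)/\nu_0(u)\le C_0B\,2^{-s}$.*

A term of rank one can be routed through a single new state. The second part is more spread out than the hypothesis guarantees for one step. The proof is in Appendix A.

Fix $\eta=1/(112C_0)$. A positive integer $\kappa$ will be fixed after Lemma 4.6.

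### 4.2 Path models, levels and deadlines

**Definition 4.2.** A **path model** is a Markov random path from the source to the sink of a finite acyclic graph. Each vertex has a real time stamp, and stamps increase along edges. Vertices other than the source and the sink are **inner**. We write $p(v)$ and $p(u,v)$ for the probabilities of using a vertex and an edge, and discard those of probability zero.

We use two standard facts. First, suppose the probability of each path, with or without edge labels, is a product of one factor per edge, depending only on that edge's endpoints and label. Then the path is Markov. Second, recording only the visits to a fixed set of vertices gives a path model. Given these visits, the omitted segments are independent, and the law of each depends only on its endpoints.

For a positive weight function $m$ on the vertices, put
$$(\Gamma m)(u)=\sum_v\big(p(u,v)+p(v,u)\big)\frac{m(v)}{p(v)}.$$
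This moves the weight one step forward and one step backward, so $|\Gamma m|\le2|m|$. Call $m$ **regular** if $\Gamma m\le4m$. Any $m$ is dominated by its **regularization** $\sum_{j\ge0}(\Gamma/4)^jm$, which is regular and has total at most $2|m|$.

**Definition 4.3.** A **weighted model** is a path model with a regular weight $m$. Given the path, each edge $(u,v)$ on it gets an independent integer **level**, with
$$\Pr[\text{level}\ge y]=\min\Big(1,\frac{2^{-y}m(u)m(v)}{p(u,v)}\Big)\qquad(y\in\mathbb Z).\tag{1}$$
For a vertex $v$ on the path, let
$$x(v)=\Big\lfloor\log\frac{m(v)^2}{4p(v)}\Big\rfloor .$$
Let $y(v)$ be the largest level of a path edge at $v$, and let $D(v)=y(v)-x(v)$.

By (1),
$$\Pr[\text{the path uses }(u,v)\text{ with level}\ge y]\le2^{-y}m(u)m(v).\tag{2}$$
So levels cannot become very high while $|m|$ stays small. The next lemma shows that $D(v)$ bounds the number of bits needed to name $v$ given a neighbor.

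**Lemma 4.4.** *The level of an edge is at least $x$ of either endpoint. For a fixed $u$ and $D$, there are at most $2^{D+2}$ pairs consisting of a neighbor $v$ and a possible level $y\le x(v)+D$ of the edge between them.*

*Proof.* Let $p_e$ be the probability of the edge. Its least possible level is $y_0=\lfloor\log(m(u)m(v)/p_e)\rfloor$. Regularity gives $p_e\,m(v)/p(v)\le4m(u)$, so $y_0\ge x(v)$. Also
$$\sum_v\sum_{y\ge y_0}2^{x(v)-y}\le\sum_v\frac{p_e\,m(v)}{p(v)m(u)}\le4 ,$$
and each pair being counted contributes at least $2^{-D}$ to the left side. ∎

Each inner vertex will have a deadline, which is the next round in which it may be removed. The deadline is roughly $(x+y)/2\kappa$. We round it so that vertices with large $D$ come due together.

Let $\rho(D)$ be the largest power of two that is at most $\max(1,\eta D/6\kappa)$. For integers $x\le y$, define
$$\varphi(x,y)=\max\Big\{\rho(y'-x')\Big\lfloor\frac{x'+y'}{2\kappa\rho(y'-x')}\Big\rfloor\;:\;x'\le x,\ \ x'\le y'\le y\Big\},$$
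where $x',y'$ range over integers.

**Lemma 4.5.** *The function $\varphi$ is nondecreasing in each argument. With $D=y-x$:*

1. *$\frac{x+y}2-\kappa\rho(D)<\kappa\varphi\le\frac{x+y}2$.*
2. *If $\rho(D)\ge2$, then $\varphi$ is a multiple of $\rho(D)/2$.*
3. *If $x+y-2\kappa r\ge\max\big(2\kappa,\ \eta(\kappa r-x)\big)$, then $\varphi>r$.*

*Proof.* Monotonicity and part 1 follow from the definition.

For part 2, part 1 shows that a maximizing pair has $y'>y-2\kappa\rho(D)$. Hence $y'-x'\ge D/2$, and $\rho(y'-x')\ge\rho(D)/2$.

For part 3, let $g=x+y-2\kappa r$. Then $D=g+2(\kappa r-x)\le3g/\eta$. So $\kappa\rho(D)\le g/2$, and part 1 applies. ∎

The **deadline** of an inner vertex is $\varphi(v)=\varphi(x(v),y(v))$. A weighted model is **$r$-valid** if almost surely every inner vertex on the path has deadline at least $r$. In such a model, an inner vertex is **due** if its deadline equals $r$. Its **deficit** is $d(v)=\kappa r-x(v)$. By Lemma 4.5(1), a due vertex satisfies
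$$\kappa r+d(v)\le y(v)\le\kappa r+2d(v)+3\kappa,\qquad 2d(v)\le D(v)\le3(d(v)+\kappa).\tag{3}$$

### 4.3 One round of coarsening

Round $r$ turns the path of an $r$-valid model, with its levels, into the path of an $(r+1)$-valid model. Put $d_0=2\kappa/\eta$.

**Step 1: classify.** Give each inner vertex an independent coin that shows heads with probability $4^{-\kappa}$.

- A due vertex is **cheap** if its deficit is less than $d_0$.
- An edge is **steep** if both endpoints are due, the larger deficit $d$ is at least $d_0$, and the smaller is at most $(1-\eta)d$. Going from left to right, **select** each steep edge unless the edge just before it was selected.
- Starting at the source, cut the path into **windows** of 12 edges, ignoring any remainder. A window $v_0,\dots,v_{12}$ is **flat** if all its vertices are due, none is cheap, and none touches a steep edge.

In a flat window with $d(v_0)=d$, all deficits lie between $(1-12\eta)d$ and $2d$.

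We record this information at the vertices. For each edge $(u,v)$ of level $y$, note whether $\varphi(x(u),y)\le r$, whether $d(u)\ge d_0$, and whether $d(u)\le(1-\eta)d(v)$. Note the same three bits with $u$ and $v$ exchanged. The **tag** of an inner vertex consists of its coin, its position modulo 12, whether its incoming edge is selected, and these bits for the 15 edges on either side, with blanks beyond the ends of the path.

The number of tags is an absolute constant, independent of $\kappa$. The tag tells whether the vertex is due, whether it is cheap, whether it is the endpoint of smaller deficit of a selected edge, and whether it starts a flat window. Consistency of tags can be checked one edge at a time, so the tagged path is Markov. Each tagged vertex inherits its weight $m$, and (2) still holds. The quantities $x,y,d$ keep their values from before tagging.

**Step 2: split the flat windows.** On the tagged model, let $P$ be the forward transition kernel and put $m_1=m+\Gamma m$. For each integer $d\ge d_0$ set
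$$Y=\lceil\kappa r+(1-12\eta)d\rceil,\qquad s=2\lceil13\eta d\rceil .$$
Then $26\eta d\le s\le28\eta d$, so $C_0s\le d/4$.

Let $\nu(z_0,\dots,z_6)$ be the probability that the path has a flat window with $d(v_0)=d$ and $v_{2j}=z_j$ for all $j$. The condition on the window is determined by $z_0$, so $\nu$ has the Markov form of Section 4.1. By (3), one of the two edges at $v_{2j+1}$ has level at least $Y$. Summing (2) over the middle vertex gives
$$\nu_{j,j+1}(u,v)\le2^{-Y}\big(m(u)\,\Gamma m(v)+\Gamma m(u)\,m(v)\big)\le2^{-Y}m_1(u)m_1(v).$$
In particular,
$$\nu_{06}(u,v)\le2^{-Y}m_1(u)\,(m_1P^{10})(v).\tag{4}$$

Apply Lemma 4.1 with $B=|m_1|$. For each flat window on the path, choose a term of the decomposition with probability proportional to its value at $(v_0,v_{12})$. Record the type of the term at $v_0$, and delete the interior of the window.

- If the term is $\nu^{\rm mix}$ or $\nu^{\rm rare}$, join $v_0$ directly to $v_{12}$.
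- If the term is $h_U$, join them through a new vertex $U$, called a **hub**.

Since $h_U$ has rank one, the resulting **intermediate path** is Markov, and $p(U)=|h_U|$. Since $h_U\le\nu_{06}$, every possible predecessor of $U$ has an earlier stamp than every possible successor. We give $U$ a stamp between them. Given the intermediate path, the deleted interiors are independent, and the law of each depends only on $(v_0,v_{12})$.

**Step 3: contract.** The **new path** consists of the source, the sink, the hubs, and the following **kept** vertices:

- (a) vertices that are not due;
- (b) cheap vertices whose coin shows heads;
- (c) the endpoint of smaller deficit of each selected edge;
- (d) the first vertex of each flat window that received no hub.

The source and sink also count as kept, and all other old vertices are **removed**. Whether a vertex of the intermediate path stays depends only on that vertex and what is recorded at it. So the new path is a path model.

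**Step 4: assign weights and levels.** Give each intermediate edge a **grade**. An edge unchanged by Step 2 has its old level as its grade. A mix edge has grade $Y+s/2$, a rare edge has grade $Y$, and an edge at a hub has grade $-\infty$.

Define weights $m_2$ on the intermediate model, writing $a_d,b_d$ for the functions in Lemma 4.1(2).

- Every copy of a tagged vertex gets $m_1+m_1P^{10}+\sum_d2^{-s/4}(a_d+b_d)$.
- The copy $v'$ of $v$ that records a rare outcome also gets $2^{s/2}m_1(v)\,p(v')/p(v)$.
- A hub from the class $d$ gets $4\cdot2^{(\kappa r+d/4)/2}\sqrt{p(U)}$.

By (2), (4) and Lemma 4.1(2), the probability of using an intermediate edge $(u,v)$ with grade at least $y$ is at most $2^{-y}m_2(u)m_2(v)$.

Move the weight $m_2$ forward along the intermediate chain until it is at a vertex of the new model. Do the same backward, and let $m_3$ be the sum of the two results. Let $m'$ be the regularization of $m_3$ in the new model. Then $m'\ge m_2$ on the new vertices, and $|m'|\le4|m_2|$.

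The grade of a new edge is the largest grade in the segment it replaces. Take a union bound over the intermediate edge attaining that grade. By the Markov property,
$$\Pr[\text{the new path uses }(\alpha,\beta)\text{ with grade}\ge y]\le2^{-y}m'(\alpha)m'(\beta).$$
So the law (1) for the new model stochastically dominates the grade. Couple them, independently for each new edge, so that **the level of each new edge is at least its grade**.

A new edge is **inherited** if it comes from a single old edge between two kept vertices, and **fresh** otherwise.

**Lemma 4.6.** *The new model is $(r+1)$-valid, and $|m'|\le c|m|$ for a constant $c$ independent of $\kappa$. The level of an inherited edge does not decrease. For a kept vertex, $x$ does not decrease, and $y$ does not decrease except possibly in case (d).*

*Proof.* By Lemma 4.1, the extra weights for the class $d$ total $O(B)\,(2^{-s/4}+2^{-s/2}+2^{-d/8})$. For the hubs we used $C_0s-Y+\kappa r+d/4\le-d/4$. Since $s\ge26\eta d$, the sum over $d$ is $O(B)$, uniformly in $\kappa$. This bounds $|m'|$.

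A kept vertex has no less weight and no more probability than before, so $x$ does not decrease. Vertices of types (a), (b) and (c) lie in no flat window, so their edges keep their levels as grades. The same holds for an inherited edge. This proves the monotonicity claims, and validity in case (a).

For the other vertices we check Lemma 4.5(3). Let $g$ be the new value of $x+y-2\kappa r$, and recall that $\eta d_0=2\kappa$.

- *Case (b).* The coin divides the probability by $4^\kappa$. So $x$ rises by at least $2\kappa$, and $g\ge2\kappa\ge\eta\,d(v)$.
- *Case (c).* Let the other endpoint have deficit $d\ge d_0$. It is removed and lies in no flat window, so both its edges lie in a segment ending at our vertex. Hence $y\ge\kappa r+d$ and $x\ge\kappa r-(1-\eta)d$. This gives $g\ge\eta d$.
- *Case (d), mix.* Here $x\ge\kappa r-d$ and $y\ge Y+s/2$, so $g\ge\eta d$.
- *Case (d), rare.* Multiplying two lower bounds on $m'(v')$ gives $m'(v')^2/p(v')\ge2^{s/2}m(v)^2/p(v)$. So $x\ge\kappa r-d+s/2$. Also $y\ge Y$, and again $g\ge\eta d$.
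- *Hubs.* Here $y\ge x\ge\kappa r+d/4$, so $g\ge d/2$. ∎

Fix an integer $\kappa\ge2\log c+1$. From now on all implied constants are absolute.

The **parents** of an old edge are the two new edges at the hub if its window received a hub. Otherwise its only parent is the new edge that replaces it. The **block** of a new edge is the stretch of old edges that have it as a parent. The **load** of a fresh edge is the largest deficit of a removed vertex in its block, or zero if that is negative.

The next two lemmas show that the load bounds the cost of restoring a block, and that an edge of large load is then left alone for many rounds.

**Lemma 4.7.** *Fix a fresh edge, its load $L$, and the number $k$ of cheap vertices in its block. There are $2^{O(L+k+1)}$ possibilities for the block, including its tags and levels.*

*Proof.* Kept vertices occur only at the ends of a block, and so do flat windows. Every steep edge is selected or adjacent to a selected edge. So a window at distance at least 3 from both ends touches no steep edge and is not flat. It therefore contains a cheap vertex, and all its deficits are below $2d_0$.

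The block thus consists of $O(k)$ vertices with $D=O(1)$ and $O(1)$ further vertices. By (3), those other than the endpoints of the new edge have $D=O(L+1)$. List the vertices and levels from left to right, using Lemma 4.4. The level of the last edge lies between $x$ and $y$ of the vertex before it, so it has $O(L+1)$ possibilities.

It remains to name the first vertex when the new edge starts at a hub $U$. Fix one possible successor $z$ of $U$. Since $h_U\le\nu_{06}$, every possible predecessor of $U$ is joined to $z$ by a flat window with deficits $O(L)$. By Lemma 4.4 there are $2^{O(L+1)}$ of these. ∎

**Lemma 4.8.** *If $\alpha$ is an inner endpoint of a fresh edge with load $L$, its new deadline satisfies $L=O(\varphi(\alpha)-r)$.*

*Proof.* Put $h=L/8$. It suffices to show $\varphi(\alpha)-r\ge\rho(h)/2$. Since $\varphi(\alpha)>r$, we may assume $\rho(h)\ge2$.

Let $v$ attain the load. Suppose first that $v$ lies in a flat window of the block. That window has class $d\ge L/2$. The new edge has level at least $Y$, or at least $x(U)$ if the window has a hub $U$, and both are at least $\kappa r+d/4$. Otherwise both old edges at $v$ count toward the grade, which is then at least $\kappa r+L$ by (3). In either case $y(\alpha)\ge\kappa r+h$.

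Since $v$ is due and $D(v)\ge h$, Lemma 4.5(2) shows that $r$ is a multiple of $\rho(h)/2$. If $D(\alpha)\ge h$, then $\varphi(\alpha)$ is a larger multiple of $\rho(h)/2$, and we are done. If $D(\alpha)<h$, then Lemma 4.5(1) gives
$$\kappa\varphi(\alpha)>\kappa r+h/2-\kappa\rho(h)\ge\kappa r+\kappa\rho(h).\qquad∎$$

**Lemma 4.9.** *Three consecutive old edges have at most three parents in all, and these are consecutive. The time intervals of the parents of an edge cover its own time interval.*

*Proof.* The parents are separated by the kept vertices among the two middle vertices, and by the hubs whose windows contain one of the three edges. We show that there are at most two separators.

With no hub this is clear. With two hubs, their windows are adjacent and both middle vertices are removed. With one hub, its window contains a middle vertex. That vertex is removed unless it is $v_{12}$ and starts another flat window, and then the other middle vertex is removed.

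The claim about time intervals follows from the choice of stamps for hubs. ∎

### 4.4 Proof of Theorem 3.2

**The coarsening ends quickly.** Start with the vertices $(t,X_t)$, stamped $t$, together with a source at time $0$ and a sink at time $T+1$. Let $m^{(0)}$ be the regularization of the constant weight 2. Then $|m^{(0)}|=O(WT)$ and $x\ge0$, so this model is $0$-valid. Call its path, with levels, $\Pi_0$.

Rounds $0,\dots,R-1$ produce paths $\Pi_1,\dots,\Pi_R$. All values of $x$ and all levels stay nonnegative. By (2) and Lemma 4.6,
$$\Pr[\Pi_R\text{ has an edge of level}\ge\kappa R]\le2^{-\kappa R}c^{2R}|m^{(0)}|^2\le2^{-R}|m^{(0)}|^2 .\tag{5}$$
By validity, an inner vertex of $\Pi_R$ would have $y\ge\kappa R$. So outside the event in (5), $\Pi_R$ is a single edge.

**An exact sampler.** Draw $\Pi_R$. For $r=R-1,\dots,0$, recover $\Pi_r$ from $\Pi_{r+1}$ in two stages. First draw the intermediate segment of each edge, given its endpoints and level. Then draw the interior of each flat window, given its endpoints. By the independence properties in Section 4.3, this produces $\Pi_0$ with exactly the right law.

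Each possible draw has its own stream of fair bits, indexed by its round, its stage and the data it conditions on. We split $[0,1]$ into intervals, one for each outcome. We then read the stream as a binary number until the outcome is determined.

**Finding one state.** Fix $t$. Let $N_r$ consist of the edge of $\Pi_r$ whose half-open time interval contains $t$, together with up to two edges on each side. Apply Lemma 4.9 to the left three and the right three edges of $N_r$. It shows that $N_{r+1}$ contains all the parents of the edges of $N_r$.

So $N_r$ can be found from $N_{r+1}$ by $O(1)$ draws. We draw the segments of its edges, and then the windows whose two endpoints these reveal. Finally $N_0$ determines $X_t$. Call the outcomes of these $O(R)$ draws the **transcript**.

For $r\ge1$, give each edge of $N_r$ a **cost**. A fresh edge costs its load plus the number of cheap vertices in its block. An inherited edge costs the increase in its level. We claim that the total cost is $O(R)$, outside the event in (5) and a further event of probability $e^{-R}$. There are three contributions.

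*Cheap vertices.* The edges of $N_{r+1}$ have at most three vertices on each side of $t$, and every cheap vertex with heads is kept. Given $\Pi_r$, the number of cheap vertices in their blocks is therefore dominated by a constant times the waiting time for six heads. By the Chernoff bound, the sum over all rounds is $O(R)$ except with probability $e^{-R}$.

*Loads.* Take a fresh edge of load $L$ with an inner endpoint. By Lemmas 4.6 and 4.8, it is inherited until one of its endpoints comes due. It thus occupies a place in $\Omega(L)$ consecutive sets $N_r$, all with $r<R$. There are at most $5R$ places, so these loads sum to $O(R)$. At most one fresh edge joins the source to the sink, and its load is at most $\kappa R$.

*Increases in level.* Group the inherited edges into maximal runs. In a run, one edge is inherited from $\Pi_{r_1}$ through $\Pi_{r_2}$, and lies in $N_{r_1+1},\dots,N_{r_2}$. The lengths $r_2-r_1$ sum to at most $5R$. The edge from source to sink gains at most $\kappa R$ in level.

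In any other run, some endpoint $v$ is removed in round $r_2$. The edge then has a fresh parent in $N_{r_2+1}$ of load $L\ge d(v)$. By (3), its final level is at most $\kappa r_2+O(L+1)$.

To bound its initial level, let $r'\ge r_1$ be the first round in which $v$ is removed or is kept under (d). Its deficit in that round is at most $L$ in the first case, and $O(r_2-r')$ by Lemma 4.8 in the second. Until then $y(v)$ does not decrease. By (3), in round $r_1$ we therefore have
$$y(v)\le\kappa r_1+O(r_2-r_1+L+1).$$
The initial level is at least $x(v)$, and $x(v)\ge2\kappa r_1-y(v)$ by validity. So the run costs $O(r_2-r_1+L+1)$. Each fresh edge ends at most five runs, so these costs also sum to $O(R)$. This proves the claim.

**Counting bits.** There are $2^{O(R)}$ ways to choose the types of at most $5R$ edges and distribute a total cost of $O(R)$ among them. Given these choices, an edge of cost $k$ has $2^{O(k+1)}$ possible blocks. This is Lemma 4.7 for a fresh edge, and is immediate for an inherited one. The blocks and $\Pi_R$ determine the transcript.

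So outside the exceptional events, the transcript lies in a fixed set of size $2^{O(R)}$. Outside a further event of probability $2^{-R}$, the transcript that occurs has probability at least $2^{-O(R)}$.

Condition on such a transcript. If a draw has an outcome of probability $p$, it reads more than $j$ bits with conditional probability at most $2^{1-j}/p$. The draws use independent streams, and their probabilities $p$ multiply to the probability of the transcript. Hence they read $O(R)$ bits in total, except with probability $2^{-R}$.

Stop the computation of each $X_t$ after this many bits, with a default output if it is unfinished. The resulting forest has depth $O(R)$. It differs from the exact sampler with probability $O(T\,2^{-R}|m^{(0)}|^2)$. This is at most $\varepsilon$ for a suitable $R=O(\log n)$. ∎

## 5 Conclusion

We have shown that a sequential process with polynomially many states and steps can be generated by a single Barron function, and so by one hidden layer of polynomial size. The number of stages in a process does not by itself call for a deep generator.

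Our result concerns expressivity only. The network depends on the chain, the exponent in its size is large, and we give no procedure for training it. It would be useful to know whether such a generator can be found in polynomial time from the transition matrices, and how few noise variables it needs. The argument also uses the linear order of time throughout. For hierarchical models on branching trees with large alphabets, we do not know whether depth is necessary.

## Appendix A: Proof of the splitting lemma

We first treat bounded kernels. The approximation must lie *below* the kernel at every point, so that the remainder is again a measure.

**Lemma A.1.** *Let $\pi_0,\dots,\pi_4$ be measures of mass at most 1 on five finite layers. Let $t_1,\dots,t_4$ be $[0,1]$-valued kernels between consecutive layers. Put $k=t_1t_2t_3t_4$, where each product integrates over the shared layer. For $0<\delta\le1$, there is a sum $k'$ of at most $37\delta^{-14}$ nonnegative rank-one kernels with $k-9\delta\le k'\le k$.*

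*Proof.* By adding points where the kernels vanish, assume each $\pi_j$ is a probability measure. Let $M=t_2t_3$. For $y$ in the middle layer, put
$$\beta(y)=\iint_{M(u,v)\le\delta^4}t_2(u,y)\,t_3(y,v)\,d\pi_1(u)\,d\pi_3(v).$$
Call $y$ *bad* if $\beta(y)>\delta^2/2$. Since $\int\beta\,d\pi_2\le\delta^4$, the bad points have measure at most $2\delta^2$.

Sample $y_1,\dots,y_J$ from $\pi_2$, with $J=\lceil36\delta^{-14}\rceil$. Let $\hat M$ be the average of the kernels $t_2(\cdot,y_i)t_3(y_i,\cdot)$. Then $\mathbb E\|\hat M-M\|_{L^1}\le J^{-1/2}$. By Markov's inequality, we can fix a sample with $\|\hat M-M\|_{L^1}\le\delta^7/2$ in which at most a $6\delta^2$ fraction of the points are bad.

Write $a_i=(t_1t_2)(\cdot,y_i)$ and $b_i=(t_3t_4)(y_i,\cdot)$. The kernel
$$\hat k=t_1\hat Mt_4=\frac1J\sum_ia_i\otimes b_i$$
is within $\delta^7/2$ of $k$ everywhere. Drop the terms with $y_i$ bad, and set to zero the values of $a_i$ and $b_i$ that are below $\delta$. The result $k''$ satisfies $\hat k-\delta-6\delta^2\le k''\le\hat k$.

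Suppose $k''(x,z)>0$, and let $i$ be a term that contributes. Since $t_2,t_3\le1$,
$$k(x,z)\ge\delta^4\iint_{M>\delta^4}t_1(x,u)\,t_2(u,y_i)\,t_3(y_i,v)\,t_4(v,z)\ge\delta^4\big(a_i(x)b_i(z)-\beta(y_i)\big)\ge\frac{\delta^6}2 .$$
Hence $k''\le(1+\delta)k$ everywhere. Take $k'=k''/(1+\delta)$. ∎

*Proof of Lemma 4.1.* Regard the layers as disjoint. Write $\nu(v)$ for the marginal of a point, and discard the points where it vanishes. Put
$$Q=2^s,\qquad q=Q^5,\qquad w(v)=m(v)/\nu(v).$$
Call the integral of $w(z_0)$ against a measure its *weighted mass*. We may place weighted mass $O(B/Q)$ in $\nu^{\rm rare}$.

The *class* of a path is the power of two $w$ with $w\le w(z_0)<2w$.

**Step 1: discard three kinds of paths.**

(i) *Paths with $w(z_j)>Qw$ for some $j\le5$.* These have $w(z_0)\le2w(z_j)/Q$. Since $\sum_v\nu(v)w(v)\le B$ on each layer, their weighted mass is at most $12B/Q$.

(ii) *Paths with $w(z_j)<w/Q$ for some $j\le5$.* Here
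$$P_j(z_{j+1}\mid z_j)\le2^{-Y}w(z_j)\,m(z_{j+1})\le2^{-Y-s}w(z_0)\,m(z_{j+1}).$$
For each $j$, their $(z_0,z_6)$ marginal is therefore at most $2^{-Y-s}m(z_0)b_j(z_6)$. Here $b_j$ is $m$ pushed forward from layer $j+1$ to layer 6.

(iii) *Paths in which $(z_j,z_5)$ is thin for some $j\le4$.* We call a pair $(v,y)$ *thin* if $\nu_{j5}(v,y)\le2^{-Y-s}m(v)m(y)$. Push $m$ backward from layer $j$ and forward from layer 5. For each $j$, this bounds their $(z_0,z_6)$ marginal by $2^{-Y-s}$ times a product of two functions of total at most $B$.

Adding these eleven bounds shows that any collection of paths of kinds (ii) and (iii) satisfies conclusion 2. Call the paths of none of the three kinds *good*.

Now fix a class $w$. For $j\le5$, let $V_j$ be the set of points in layer $j$ with $w/Q\le w(v)\le Qw$. Put
$$\mu=\mu_w=\sum_{j\le5}\nu(V_j),\qquad K=2^{-Y}w^2Q^2 .$$
Summing a geometric series for each point gives
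$$\sum_ww\,\mu_w\le12QB.\tag{6}$$
For $u\in V_j$ and $v\in V_{j+1}$, the hypothesis gives
$$P_j(v\mid u)\le K\nu(v).\tag{7}$$

If $K\mu q<1$, the good paths of this class have mass at most $K\mu^2\le\mu/q$, and we discard them all. So assume $K\mu q\ge1$. In Steps 2 to 4 we discard mass $O(\mu/q)$.

**Step 2: cover the good paths by clusters.** For $y\in V_5$ and $j\le4$, let $S_j(y)$ be the set of $v\in V_j$ such that $(v,y)$ is not thin. Such pairs have $\nu_{j5}(v,y)\ge(K/q)\,\nu(v)\nu(y)$. Summing over $v$ gives
$$\nu(S_j(y))\le q/K.\tag{8}$$

For $z=(z_0,\dots,z_4)$, let $A(z)$ be the set of $y\in V_5$ with $z_j\in S_j(y)$ for all $j\le4$. A good path has $z_5\in A(z)$. By (7), the good paths with $\nu(A(z))\le1/(Kq)$ have mass at most $\mu/q$. Discard them.

Draw $J=\lceil K\mu q^2\rceil\le2K\mu q^2$ independent points from $\nu$ conditioned on $V_5$. For a remaining path, they all miss $A(z)$ with probability at most $e^{-q}$. So we can fix points $y_1,\dots,y_J$ for which the missed paths have mass at most $\mu/q$. Discard these too. Call $(S_0(y_i),\dots,S_4(y_i))$ the $i$th *cluster*.

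Finally, delete from the clusters every point that lies in more than $q^4$ of them, and discard the paths through such points. By (8), these points have mass at most $2\mu/q$ in each layer. The first five points of every remaining good path lie in a common cluster.

**Step 3: make the cover disjoint.** Label each edge among the first five layers by the first cluster containing both its ends, if there is one. Call two clusters, possibly equal, *$j$-linked* if their intersection in layer $j$ has mass at least $1/(Kq^9)$.

A point $z_{j-1}$ lies in at most $q^8$ pairs of clusters. By (7), the probability that $z_j$ also lies in both clusters of such a pair, and the pair is not $j$-linked, is at most $1/q$. Discarding these paths for $j=1,\dots,4$ costs mass at most $\mu/q$. Every remaining good path now lies in a cluster that is $j$-linked to the label of its $j$th edge, for each $j$.

By (8) and the bound $q^4$ on overlaps, a cluster is $j$-linked to at most $(q/K)\cdot q^4\cdot Kq^9=q^{14}$ clusters. So the remaining good paths use at most
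$$Jq^{56}\le2K\mu q^{58}$$
sequences of four labels. For each such sequence, define a *piece* consisting of all paths of class $w$ with those labels, whether or not they were discarded earlier. Distinct pieces are disjoint, also across classes.

**Step 4: factor each piece.** In layer $j\le 4$, a piece lies within one cluster. Let $\pi_j$ be $(K/q)\nu$ restricted to that cluster. It has mass at most 1 by (8). Let
$$t_j(u,v)=\frac{P_{j-1}(v\mid u)}{K\nu(v)}$$
when the edge has the required label, and let it be 0 otherwise. For $j=1$ we also require that $u$ has class $w$. By (7), $t_j\le1$.

The $(z_0,z_4)$ marginal of the piece is
$$\frac{q^5}{K}\,(t_1t_2t_3t_4)(z_0,z_4)\,\pi_0(z_0)\,\pi_4(z_4).$$
Apply Lemma A.1 with $\delta=q^{-64}$. This writes the marginal as a sum of $q^{O(1)}$ nonnegative rank-one terms and a nonnegative remainder of mass at most $9q^{-59}/K$. Over all pieces of the class, the remainders have mass at most $18\mu/q$. Pushing forward from layer 4 to layer 6 preserves rank one, and gives the terms $h_U$.

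**Step 5: sum over classes.** Let $\nu^{\rm mix}$ be the marginal of the paths of kinds (ii) and (iii) that lie in no piece. Let $\nu^{\rm rare}$ be everything else not accounted for by the $h_U$. By (6), its weighted mass is at most
$$\frac{12B}Q+\sum_w2w\cdot O(\mu_w/q)=O(B/Q).$$

The class $w$ contributes at most $K\mu_wq^{O(1)}$ terms $h_U$, of total mass at most $\mu_w$. By the Cauchy–Schwarz inequality and (6),
$$\sum_U\sqrt{|h_U|}\le q^{O(1)}\sum_w\mu_w\sqrt K=q^{O(1)}\,2^{-Y/2}\sum_ww\,\mu_w\le B\,2^{-Y/2+O(s)} .\qquad∎$$

## Appendix B: Proof of Lemma 2.2

A tree of depth $q$ is a combination of at most $4^q$ products of at most $q$ of its input signs, with coefficients bounded by 1. It is therefore enough to approximate
$$\chi(z)=\prod_{i=1}^k\operatorname{sign}(\sin z_i),\qquad k\le q,$$
to within $4^{-q}\delta$.

The Fourier series of $\chi$ on the torus is supported on vectors $\omega$ with odd entries. Its coefficients have absolute value at most $1/H(\omega)$, where $H(\omega)=\prod_i|\omega_i|$. Keep the terms with $H(\omega)\le M$. Their frequencies have norm at most $M\sqrt q$, and their number is at most
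$$M^2\sum_\omega H(\omega)^{-2}\le4^qM^2 .$$
By Parseval's identity, the squared error under the uniform measure on the torus is at most
$$\sum_{H(\omega)>M}H(\omega)^{-2}\le M^{-1/2}\sum_\omega H(\omega)^{-3/2}\le6^qM^{-1/2}.$$

A standard gaussian modulo $2\pi$ has density at most $\sum_{j\in\mathbb Z}e^{-j^2/2}<3$ with respect to the uniform measure. The squared error under the gaussian measure is thus at most $18^qM^{-1/2}$. Taking $M=288^{2q}\delta^{-4}$ completes the proof. ∎
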